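# Reformulating Circumscription by Canonical Formulas: Expressive Power and the Number of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Circumscription and the first-order stable model semantics agree on the *canonical* formulas of Lee and Palla. We determine what these formulas can express over a finite signature when auxiliary predicates are allowed and the original symbols keep their status as minimized or fixed. A class of interpretations has a canonical reformulation iff it is $\Sigma^1_2$-definable and the upward closure of its finite part is in NP. It follows that every parallel circumscription of a first-order sentence has one, and that the same is true under the stable model semantics iff NP = coNP. We also determine the cost on finite interpretations. There, every such circumscription has a canonical reformulation that represents each model of size $N$ exactly $N!$ times. For a particular sentence, every canonical reformulation represents some model of size at most $N$ at least $2^{\Omega(N\log N)}$ times.

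## 1. Introduction

Circumscription (McCarthy, 1980) and the first-order stable model semantics (Ferraris, Lee, & Lifschitz, 2011) each select some of the models of a sentence by a second-order condition. In general they select different models. Lee and Palla (2012) found a syntactic class, the canonical formulas, on which the selections agree. They used it to compute the situation calculus and the event calculus with answer set solvers.

A circumscriptive theory that is not canonical can benefit from this result if it can be rewritten. Lee and Palla observe that rewriting is always possible for quantifier-free formulas. In a footnote, they suggest that knowledge representation is unlikely to need a formula that resists it. This raises a question that seems not to have been studied: *which theories can be made canonical, and at what cost?* The usual normal form transformations do not answer it. Skolem functions are fixed during minimization, and names for subformulas are fixed or minimized, so both can change the minimal models.

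We answer the question by two results. Signatures are finite, and a reformulation may add predicates but may not change which of the original symbols are minimized.

First, we characterize the classes of interpretations that have a canonical reformulation. The class must be $\Sigma^1_2$-definable, and it must be an NP problem to tell whether a finite interpretation lies above a member of the class. These necessary conditions turn out to be sufficient. Hence every parallel circumscription can be made canonical, on finite and infinite interpretations at once. On finite interpretations the reformulation can also be made almost universal, as Lee and Palla's translation into logic programs requires.

Second, we show that the reformulation cannot in general be one-to-one. On finite interpretations, our translation of circumscription guesses a linear order and nothing else, so it repeats each model of size $N$ exactly $N!$ times. We exhibit a sentence for which this is optimal up to a constant factor in the exponent, whatever auxiliary predicates are used. The lower bound needs no complexity-theoretic assumption. In particular, no canonical sentence of the original signature has the same minimal models as this one.

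Section 2 reviews the definitions and discusses rewriting without new predicates. Section 3 presents the characterization and the translation behind it, and Section 4 presents the lower bound. Section 5 discusses related work. The proofs are in Appendix A.

## 2. Circumscription, Stable Models and Canonical Formulas

Signatures are finite and one-sorted, and equality is available. The primitive connectives are $\bot,\wedge,\vee,\to$, and $\neg F$ abbreviates $F\to\bot$. Universes have at least two elements; Remark 1 explains why this is harmless.

### 2.1 Review: Minimal Models and Stable Models

Let $\mathbf p$ be a list of distinct predicate constants. We call these *minimized*, and all other symbols *fixed*. We write $I\le J$ if the interpretations $I$ and $J$ have the same universe, agree on the fixed symbols, and satisfy $p^I\subseteq p^J$ for each $p$ in $\mathbf p$. We use $\le$ and its strict version $<$ for lists of predicates as well. Define

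$$\mathrm{CIRC}[F;\mathbf p]=F\wedge\neg\exists\mathbf u(\mathbf u<\mathbf p\wedge F(\mathbf u)),$$
$$\mathrm{SM}[F;\mathbf p]=F\wedge\neg\exists\mathbf u(\mathbf u<\mathbf p\wedge F^*(\mathbf u)).$$

Here $F(\mathbf u)$ is the result of substituting $\mathbf u$ for $\mathbf p$. The operation $*$ makes this substitution in atomic formulas, commutes with $\wedge,\vee,\forall,\exists$, and turns $G\to H$ into $(G^*\to H^*)\wedge(G\to H)$. The models of $\mathrm{CIRC}[F;\mathbf p]$ are the $\le$-minimal models of $F$. Every finite model of $F$ lies above a minimal one.

### 2.2 Review: Canonical and Almost Universal Formulas

An occurrence in a formula is *positive* if it lies in the antecedents of an even number of implications, and *negative* otherwise. It is *strictly positive* if it lies in no antecedent.

**Definition 1** (Lee & Palla, 2012) *A formula is* canonical *relative to $\mathbf p$ if*

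- *each occurrence of a member of $\mathbf p$ lies in at most one antecedent, and*
- *each such occurrence in the scope of a strictly positive $\exists$ or $\vee$ is strictly positive.*

*A formula is* almost universal *relative to $\mathbf p$ if each positive $\exists$ and each negative $\forall$ lies in a subformula in which no member of $\mathbf p$ occurs strictly positively.*

For canonical $F$, the formulas $\mathrm{CIRC}[F;\mathbf p]$ and $\mathrm{SM}[F;\mathbf p]$ are equivalent (Lee & Palla, 2012, Theorem 1). The translation F2LP turns an almost universal sentence into a logic program with the same stable models, up to auxiliary predicates (their Theorem 7).

### 2.3 Rewriting Without New Predicates

A formula is *$\mathbf p$-positive* if it is built by $\wedge,\vee,\forall,\exists$ from atomic formulas and from negations of atomic formulas that contain no member of $\mathbf p$. We count $\bot$ as atomic. If $I\le J$, then a $\mathbf p$-positive formula that holds of a tuple in $I$ also holds of it in $J$.

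**Proposition 1** *A formula is equivalent to one that is canonical relative to $\mathbf p$ iff it is equivalent to a conjunction of formulas $\forall\mathbf x(A\to A')$ in which $A$ and $A'$ are $\mathbf p$-positive.*

**Example 1** Lee and Palla's footnote 3 mentions $p(a,a)\wedge\exists x(p(x,a)\to p(b,x))$ as a formula that is hard to make canonical. This particular formula is equivalent to the canonical formula
$$p(a,a)\wedge(\forall x\,p(x,a)\to\exists x\,p(b,x)).$$
Section 4 gives a sentence whose outer existential quantifier cannot be removed.

Lee and Palla rewrite quantifier-free formulas through clausal form, which may be exponentially long. Berkowitz's (1982) method for slice functions avoids this. Once we know how many atoms are true, the negation of an atom becomes a monotone function of the others.

**Proposition 2** *Every quantifier-free formula is equivalent to a quantifier-free formula of polynomial size that is canonical relative to $\mathbf p$.*

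Counting the true atoms is also the starting point of the general translation below.

## 3. Reformulating Theories by Canonical Formulas

### 3.1 Which Theories Have a Canonical Reformulation

Let $K$ be a class of interpretations of a signature $\sigma$, and let $\mathbf p$ be a list of predicate constants from $\sigma$. We identify a second-order sentence with its class of models.

**Definition 2** *A* reformulation *of $K$ (relative to $\mathbf p$) consists of a first-order sentence $G$, which may contain new predicate constants, and a list $\mathbf q$ of some of the new constants, such that $K$ is the class of restrictions to $\sigma$ of the models of $\mathrm{CIRC}[G;\mathbf p,\mathbf q]$. For a reformulation* in the finite*, we require this for finite interpretations only. A reformulation is* canonical *or* almost universal *if $G$ is so relative to $\mathbf p,\mathbf q$.*

This is the notion of $\sigma$-equivalence used by Lee and Palla. In a canonical reformulation, CIRC can be replaced by SM. No formula outside the scope of CIRC is available to discard unwanted models.

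By $K^\uparrow$ we denote the class of finite interpretations $I$ such that $J\le I$ for some $J\in K$. A class is $\Sigma^1_2$*-definable* if it is defined by a sentence $\exists\mathbf s\forall\mathbf t\,\varphi$, where $\mathbf s,\mathbf t$ are lists of predicate variables and $\varphi$ is first-order.

**Theorem 1** *The following conditions on $K$ are equivalent:*

*(a) $K$ has a canonical reformulation;*

*(b) $K$ has a reformulation;*

*(c) $K$ is $\Sigma^1_2$-definable and $K^\uparrow$ is in NP.*

Parallel circumscription may also let a list $\mathbf z$ of predicates vary:
$$\mathrm{CIRC}[F;\mathbf p;\mathbf z]=F(\mathbf p,\mathbf z)\wedge\neg\exists\mathbf u\mathbf z'(\mathbf u<\mathbf p\wedge F(\mathbf u,\mathbf z')).$$
The theorem covers this case if the varied predicates are hidden.

**Corollary 1** *For every first-order sentence $F$, both $\mathrm{CIRC}[F;\mathbf p]$ and $\exists\mathbf z\,\mathrm{CIRC}[F;\mathbf p;\mathbf z]$ have canonical reformulations.*

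For stable models, the only obstacle comes from finite interpretations.

**Corollary 2** *(a) For every first-order sentence $F$, the class of infinite models of $\mathrm{SM}[F;\mathbf p]$ has a canonical reformulation.*

*(b) $\mathrm{SM}[F;\mathbf p]$ has a canonical reformulation for all $F$ and $\mathbf p$ iff NP = coNP.*

**Remark 1** An isomorphism-closed class of one-element interpretations is defined by a first-order sentence $H(\mathbf p)$. It has the canonical reformulation $H(\mathbf p^\circ)\wedge\bigwedge_p\forall\mathbf x(p(\mathbf x)\leftrightarrow p^\circ(\mathbf x))$, where $\mathbf p^\circ$ is a fixed copy of $\mathbf p$. So Theorem 1 extends to one-element universes by a case distinction on the size of the universe.

### 3.2 The Translation

Assume condition (c). Let $\exists\mathbf s\forall\mathbf t\,\varphi(\mathbf p,\mathbf s,\mathbf t)$ define $K$. By Fagin's theorem, some sentence $\exists\mathbf v\,\psi(\mathbf p,\mathbf v)$ with first-order $\psi$ defines $K^\uparrow$ among finite interpretations. We build $G$ from four parts. Displayed axioms stand for their universal closures.

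**The order.** Let $<$ be a new fixed binary predicate. The sentence $\mathit{Ord}$ says that $<$ is a strict linear order with a least element, and that every element that is not greatest has an immediate successor. The sentence $\mathit{Max}$ says that there is a greatest element.

**The slots.** This part checks $\exists\mathbf v\,\psi$ on a finite universe. A canonical formula can make the check if it is given a *certificate*: a value of $\mathbf v$ together with the complements of $\mathbf v$ and $\mathbf p$. However, complements grow when $\mathbf p$ shrinks, so storing them directly would block the minimization of $\mathbf p$.

We therefore use many numbered slots. Let $|\mathbf p|$ be the total number of tuples in the members of $\mathbf p$. The certificate is stored in slot $|\mathbf p|$, and every earlier slot is filled completely. When $\mathbf p$ shrinks, its new certificate can be obtained by deleting tuples from a full slot.

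Let $\mathbf p=(p_1,\dots,p_l)$, let $a$ bound the arities of these predicates, and put $d=l+1+a$. On an ordered universe of size $N$, we identify $d$-tuples with the numbers $0,\dots,N^d-1$ lexicographically. The relations $\mathit{first}$, $\mathit{last}$ and $\mathit{next}$ on these numbers are first-order definable from $<$.

The *code* of an atom $p_i(\mathbf y)$ is the following $d$-tuple. Its $i$-th entry is the greatest element, the entries from position $l+2$ on begin with $\mathbf y$, and all other entries are the least element. Distinct atoms have distinct codes, and the last $d$-tuple is not a code. Thus $|\mathbf p|<N^d$. Let $\mathit{Atom}(\mathbf x)$ say that $\mathbf x$ is the code of a true atom. We write it as the disjunction, over $i$, of a condition on $<$ conjoined with $p_i(x_{l+2},\dots)$.

The sentence $\mathit{Slots}[\psi]$ contains the counter axioms

$$\begin{array}{l}
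\mathit{first}(\mathbf j)\to \mathit{cnt}(\mathbf x,\mathbf j),\\
\mathit{first}(\mathbf x)\wedge\neg\mathit{first}(\mathbf j)\wedge \mathit{cnt}(\mathbf x,\mathbf j)\to\bot,\\
\mathit{next}(\mathbf x,\mathbf x')\wedge\mathit{next}(\mathbf j,\mathbf j')\to\big(\mathit{cnt}(\mathbf x',\mathbf j')\leftrightarrow \mathit{cnt}(\mathbf x,\mathbf j')\vee(\mathit{cnt}(\mathbf x,\mathbf j)\wedge\mathit{Atom}(\mathbf x))\big),\\
\mathit{last}(\mathbf x)\to(\mathit{ge}(\mathbf j)\leftrightarrow \mathit{cnt}(\mathbf x,\mathbf j)),\\
\mathit{next}(\mathbf j,\mathbf j')\to(\mathit{gt}(\mathbf j)\leftrightarrow\mathit{ge}(\mathbf j')),\\
\mathit{last}(\mathbf j)\wedge\mathit{gt}(\mathbf j)\to\bot.
\end{array}\tag{1}$$

It also uses the *slot predicates* $v^+,v^-$ for $v$ in $\mathbf v$ and $p^-$ for $p$ in $\mathbf p$. Each has $d$ extra arguments for the slot number. We let $p^+(\mathbf j,\mathbf y)$ stand for $p(\mathbf y)$.

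To form $\psi^+(\mathbf j)$, put $\psi$ in negation normal form. Then, for each $z$ in $\mathbf p,\mathbf v$, replace the literals $z(\dots)$ and $\neg z(\dots)$ by $z^+(\mathbf j,\dots)$ and $z^-(\mathbf j,\dots)$. The remaining axioms of $\mathit{Slots}[\psi]$ are

$$\begin{array}{ll}
\mathit{gt}(\mathbf j)\to e(\mathbf j,\mathbf y)&\text{for each slot predicate }e,\\
\mathit{ge}(\mathbf j)\to z^+(\mathbf j,\mathbf y)\vee z^-(\mathbf j,\mathbf y)&\text{for each }z\text{ in }\mathbf p,\mathbf v,\\
\mathit{ge}(\mathbf j)\wedge z^+(\mathbf j,\mathbf y)\wedge z^-(\mathbf j,\mathbf y)\to\mathit{gt}(\mathbf j)&\text{for each }z\text{ in }\mathbf p,\mathbf v,\\
\mathit{ge}(\mathbf j)\to\mathit{gt}(\mathbf j)\vee\psi^+(\mathbf j).
\end{array}\tag{2}$$

**The test.** This part uses saturation (Eiter & Gottlob, 1995). Let $\mathbf p^\circ$ be a copy of $\mathbf p$, and treat $\mathbf s,\mathbf t$ as new constants. To form $\varphi^+$, put $\varphi(\mathbf p^\circ,\mathbf s,\mathbf t)$ in negation normal form and replace each $\neg t(\dots)$, for $t$ in $\mathbf t$, by $\bar t(\dots)$. The sentence $\mathit{Test}[\varphi]$ consists of the following axioms, for all $t$ in $\mathbf t$ and $p$ in $\mathbf p$:

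$$\begin{array}{lll}
t(\mathbf x)\vee\bar t(\mathbf x),\quad& t(\mathbf x)\wedge\bar t(\mathbf x)\to w,\quad& w\to t(\mathbf x)\wedge\bar t(\mathbf x),\\
\varphi^+\to w,& w\to(p(\mathbf x)\leftrightarrow p^\circ(\mathbf x)).
\end{array}$$

Saturation is normally completed by the constraint $\neg\neg w$, which is not canonical. We deal with the models in which $w$ is false in another way. If such a model is finite, the slots let $\mathbf p$ decrease until it reaches a member of $K$. If it is infinite, the last part prevents it from being minimal.

**The descending chain.** The sentence $\mathit{Desc}$ consists of

$$\exists x\,r(x),\qquad r(x)\to\exists y(x<y\wedge r(y))\vee\forall y\,r(y),\qquad w\to r(x).$$

The reformulation is

$$\mathit{Ord}\wedge\mathit{Test}[\varphi]\wedge\mathit{Desc}\wedge(\mathit{Max}\to\mathit{Slots}[\psi]).\tag{3}$$

The new predicates $<$, $\mathbf p^\circ$ and $\mathbf s$ are fixed, and all other new predicates are minimized. Each axiom meets both conditions for canonicity in Definition 1, and $\mathit{Max}$ contains no minimized predicate. So (3) is canonical.

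### 3.3 Almost Universal Reformulations in the Finite

On finite interpretations $\mathit{Desc}$ is unnecessary, and quantifiers can be evaluated by iteration along the order. We can also control how often a model is represented.

**Definition 3** *The* multiplicity *of $I\in K$ in a reformulation is the number of expansions of $I$ that satisfy $\mathrm{CIRC}[G;\mathbf p,\mathbf q]$.*

**Theorem 2** *(a) If $K$ satisfies the conditions of Theorem 1, then it has a reformulation in the finite that is both canonical and almost universal.*

*(b) If $K$ is $\mathrm{CIRC}[F;\mathbf p]$ for a first-order sentence $F$, then this reformulation can be chosen so that each finite model has exactly one expansion for each linear order of its universe. A model of size $N$ then has multiplicity $N!$.*

Thus, on finite interpretations, the method of Lee and Palla reaches every such circumscription. If a fixed linear order is already available, the correspondence between models can be made one-to-one.

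## 4. Counting the Models of a Canonical Reformulation

The auxiliary predicates of F2LP are determined by the original symbols, so they do not multiply models. We show that canonical reformulations cannot always have this property.

Consider fixed unary predicates $b_1,b_2$, a minimized unary predicate $p$, and a minimized ternary predicate $f$. Let $\mathit{Bij}_i(z)$ say that $f(z,\cdot,\cdot)$ is the graph of a bijection from $p$ onto $b_i$. Let $F_0$ be

$$\exists z\Big(\forall uxy(p(u)\to f(u,x,y))\wedge\neg p(z)\wedge(\mathit{Bij}_1(z)\vee\mathit{Bij}_2(z))\Big).\tag{4}$$

Circumscribing $F_0$ makes $p$ as large as the smaller of $b_1$ and $b_2$.

The usual axioms for $\mathit{Bij}_i(z)$ are canonical. Also, the form in Proposition 1 is closed under disjunction, because $\forall\mathbf x(A_1\to A_1')\vee\forall\mathbf y(A_2\to A_2')$ is equivalent to $\forall\mathbf x\mathbf y(A_1\wedge A_2\to A_1'\vee A_2')$ after renaming variables. So $F_0$ is equivalent to a canonical formula preceded by a single existential quantifier.

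**Theorem 3** *For every canonical reformulation in the finite of $\mathrm{CIRC}[F_0;p,f]$ there is a constant $C$ such that, for every $m\ge2$, some model of $\mathrm{CIRC}[F_0;p,f]$ with at most $Cm$ elements has multiplicity at least $m!$.*

The largest multiplicity among models of size at most $N$ is therefore $2^{\Omega(N\log N)}$. By Theorem 2(b), $2^{O(N\log N)}$ can be achieved.

**Corollary 3** *Even in the finite, $\mathrm{CIRC}[F_0;p,f]$ has no canonical reformulation in which the original symbols determine the auxiliary predicates. In particular, it is not equivalent to $\mathrm{CIRC}[G;p,f]$ or to $\mathrm{SM}[G;p,f]$ for any sentence $G$ of the same signature that is canonical relative to $p,f$.*

The idea of the proof is as follows. If multiplicities are small, then the minimal models of $G$ contain many interchangeable elements. By copying such elements we can change which of $b_1,b_2$ is smaller while keeping $G$ true. Minimization must then abandon one bijection for the other. We repeat this forever on interpretations of bounded size. A canonical sentence remains true in the limit of the process, although neither bijection survives there.

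## 5. Related Work

The closest work is that of Lee and Palla (2012). Their theorem on canonical formulas extends a propositional embedding by Lee and Lin (2006). Zhang, Zhang, Ying, and Zhou (2011) embed first-order circumscription in the stable model semantics without new predicates. Wan, Xiao, Yuan, Zhang, and Zhang (2014) give embeddings that handle varied constants and priorities. These translations produce formulas to be read under SM, and do not require them to be canonical. Corollary 1 shows that, for parallel circumscription, one can ask for a single sentence that is correct under both semantics. Corollary 3 shows that new predicates are then unavoidable.

De Kleer and Konolige (1989) eliminate fixed predicates from circumscription, and Cadoli, Eiter, and Gottlob (1992) eliminate varied predicates for the purpose of inference. Janhunen and Oikarinen (2004) show that varied atoms add expressive power to propositional minimal models, and they translate them into disjunctive programs. Corollary 1 preserves the class of models exactly, but only after the varied predicates are hidden.

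Eiter, Gottlob, and Mannila (1997) show that disjunctive Datalog expresses the $\Sigma^p_2$ queries. A query can select the models in which a saturation atom holds, while a reformulation has to get every minimal model right. This difference accounts for the NP condition in Theorem 1. Its necessity reflects the familiar fact that consistency is in NP for negation-free ground programs but is $\Sigma^p_2$-complete with negation (Eiter & Gottlob, 1995). The new part is that the condition is sufficient. Schlipf (1987) studies definability by circumscription over countable structures. Zhang and Zhang (2017) compare normal and disjunctive programs up to auxiliary symbols. They too find a translation on infinite structures and an equivalence with NP = coNP in general. Their target programs use negation, and they do not consider canonicity or multiplicity.

Several ingredients of our proofs are known. The slots adapt Berkowitz's (1982) idea of treating each cardinality separately. The sentence $\mathit{Desc}$ exploits the existence of satisfiable sentences without minimal models (Etherington, Mercer, & Reiter, 1985). Lemma 3 is a standard normal form (Leivant, 1989; Eiter, Gottlob, & Gurevich, 1996). Deriving symmetry from a small orbit is a technique from the study of symmetric circuits (Anderson & Dawar, 2017), and the group-theoretic argument that we use for it is Bochert's.

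## 6. Conclusion

Up to auxiliary predicates, canonical formulas are as expressive under circumscription as arbitrary first-order formulas, and Theorem 1 describes this expressive power exactly. The restriction shows in the number of models. On finite interpretations, guessing a linear order is always enough to make $\mathrm{CIRC}[F;\mathbf p]$ canonical, and a comparable number of choices is sometimes necessary. We have not determined which theories have reformulations that are both canonical and almost universal on infinite interpretations.

## Appendix A. Proofs

### A.1 Review of Results Used in the Proofs

We use two published theorems.

- **Fagin (1974).** An isomorphism-closed class of finite interpretations is in NP iff it is defined, among finite interpretations, by a sentence $\exists\mathbf v\,\psi$ with $\mathbf v$ a list of predicate variables and $\psi$ first-order.
- **Valiant (1984).** The majority function has monotone formulas of polynomial size. By fixing inputs, so does each function "at least $j$ of the $n$ inputs are true."

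The next lemma is a form of Bochert's argument (see Dixon & Mortimer, 1996, Section 3.3).

**Lemma 1** *Let $\Omega$ be finite, and let $\Gamma\le\mathrm{Sym}(\Omega)$ have index less than $m!$. Then $\Omega$ can be partitioned into fewer than $2m$ classes $Y$, each with $\mathrm{Alt}(Y)\le\Gamma$.*

**Proof.** The alternating groups on two intersecting sets of size at least 3 generate the alternating group on their union. So the maximal sets $Y$ with $|Y|\ge3$ and $\mathrm{Alt}(Y)\le\Gamma$ are disjoint. Complete them to a partition by singletons, and let $T$ contain one point from each class. The group $\Gamma_T=\Gamma\cap\mathrm{Sym}(T)$ contains no 3-cycle, and its index in $\mathrm{Sym}(T)$ is less than $m!$.

Let $\Delta\subseteq T$ be a smallest set whose pointwise stabilizer in $\Gamma_T$ is trivial. Suppose that $|\Delta|>|T|/2$. Then some $\gamma\neq1$ in $\Gamma_T$ fixes $T\setminus\Delta$ pointwise. Let $\alpha\in\Delta$ be a point that $\gamma$ moves. Some $\delta\ne1$ in $\Gamma_T$ fixes $\Delta\setminus\{\alpha\}$ pointwise, and it must move $\alpha$. Since $\alpha$ is the only point moved by both, the commutator of $\gamma$ and $\delta$ is a 3-cycle, a contradiction.

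Hence $|T|\le2|T\setminus\Delta|$. Since $\mathrm{Sym}(T\setminus\Delta)$ meets $\Gamma_T$ trivially, $|T\setminus\Delta|!<m!$. Therefore $|T|<2m$. □

### A.2 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** A conjunction of the stated form is canonical. For the converse we use induction on a canonical formula $F$.

Suppose that all occurrences of members of $\mathbf p$ in $F$ are strictly positive. Then the negation normal form $A'$ of $F$ is $\mathbf p$-positive, and $F$ is equivalent to $\top\to A'$. This covers atomic formulas, disjunctions and existential formulas. Conjunctions and universal formulas follow from the induction hypothesis.

Finally, let $F$ be $H\to H'$. All occurrences of members of $\mathbf p$ in $H$ are strictly positive in $H$, so $H$ is equivalent to a $\mathbf p$-positive formula $A_0$. The formula $H'$ is canonical. Apply the induction hypothesis to it, rename bound variables, and replace each conjunct $\forall\mathbf x(A\to A')$ by $\forall\mathbf x(A_0\wedge A\to A')$. □

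**Proof of Proposition 2.** Let $F$ be in negation normal form, and let $S$ be the set of its atoms that contain members of $\mathbf p$. Let $T_j(S)$ be a monotone formula of polynomial size saying that at least $j$ members of $S$ are true. Obtain $F_j$ from $F$ by replacing each $\neg\alpha$, for $\alpha\in S$, by $T_j(S\setminus\{\alpha\})$. If exactly $j$ members of $S$ are true, then $F_j$ and $F$ have the same truth value. So $F$ is equivalent to the canonical formula
$$\bigwedge_{j=0}^{|S|}\big(T_j(S)\to T_{j+1}(S)\vee F_j\big).\qquad\square$$

### A.3 Proof of Theorem 1

**Lemma 2** *Fix a finite universe and values of the fixed symbols, with $<$ a linear order. Let $P,P'$ be values of $\mathbf p$.*

*(a) $\mathit{Slots}[\psi]$ has a model with $\mathbf p=P$ iff $\exists\mathbf v\,\psi(P,\mathbf v)$.*

*(b) If $J$ is such a model, $P'<P$, and $\exists\mathbf v\,\psi(P',\mathbf v)$, then $\mathit{Slots}[\psi]$ has a model $J'<J$ with $\mathbf p=P'$.*

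*(c) If exactly one $V$ satisfies $\psi(P,V)$, then there is a least model with $\mathbf p=P$.*

**Proof.** By induction on $\mathbf x$, axioms (1) have a unique solution for each $P$. In it, $\mathit{cnt}(\mathbf x,\mathbf j)$ holds iff at least $\mathbf j$ codes of true atoms precede $\mathbf x$. Moreover, $\mathit{ge}(\mathbf j)$ holds iff $|P|\ge\mathbf j$, and $\mathit{gt}(\mathbf j)$ holds iff $|P|>\mathbf j$. This solution is monotone in $P$.

Given this solution, axioms (2) say exactly the following.

- In each slot $\mathbf j<|P|$, all slot predicates are full.
- In slot $|P|$, each $z^-$ is the complement of $z^+$, and the values $V$ of the predicates $v^+$ satisfy $\psi(P,V)$.

They put no condition on later slots. This proves (a).

For $V$ satisfying $\psi(P,V)$, let $J(P,V)$ be the model that has $V$ in slot $|P|$ and has all later slots empty. If $V$ is unique, this is the least model, which proves (c).

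For (b), choose $V'$ with $\psi(P',V')$. The model $J(P',V')$ uses only slots numbered at most $|P'|$. These are full in $J$, because $|P'|<|P|$. Together with the monotonicity of the counter, this gives $J(P',V')<J$. □

**From (a) to (b).** This is immediate.

**From (b) to (c).** Let $\boldsymbol\tau$ be the list of new predicates. Then $K$ is defined by $\exists\boldsymbol\tau\,\mathrm{CIRC}[G;\mathbf p,\mathbf q]$, which is equivalent to a $\Sigma^1_2$ sentence. Every finite model of $G$ lies above a minimal one. So $K^\uparrow$ is defined among finite interpretations by $\exists\mathbf u\boldsymbol\tau(\mathbf u\le\mathbf p\wedge G(\mathbf u,\boldsymbol\tau))$, and it is in NP.

**From (c) to (a).** Let $G$ be (3). Call the values of the fixed symbols *correct* if they satisfy $\forall\mathbf t\,\varphi(\mathbf p^\circ,\mathbf s,\mathbf t)$.

If they are correct, then $w$ holds in every model of $G$. Indeed, if $w$ were false, then $\bar{\mathbf t}$ would be the complement of $\mathbf t$, so $\varphi^+$ would be true and would force $w$. It follows that in every such model $\mathbf p=\mathbf p^\circ$, and $\mathbf t,\bar{\mathbf t},r$ are full.

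*Every $I\in K$ expands to a minimal model.* Choose $\mathbf p^\circ=\mathbf p^I$ and a correct value of $\mathbf s$. Let $<$ be a well-order of the universe, with no greatest element if the universe is infinite. Make $w$ true and $\mathbf t,\bar{\mathbf t},r$ full.

If $I$ is infinite, then $\mathit{Max}$ is false. Make the remaining predicates empty. By the observation above, the result is the least model with these fixed symbols.

If $I$ is finite, then $I\in K^\uparrow$, so Lemma 2(a) supplies a model. Any minimal model below it has $\mathbf p=\mathbf p^\circ$, and hence expands $I$.

*Every minimal model $J$ restricts to a member of $K$.* If its fixed symbols are correct, this follows from $\mathbf p=\mathbf p^\circ$. Otherwise choose $T$ with $\neg\varphi(\mathbf p^\circ,\mathbf s,T)$.

Suppose that $w$ is true in $J$. Then $\mathbf t,\bar{\mathbf t}$ are full. Making $w$ false, $\mathbf t$ equal to $T$, and $\bar{\mathbf t}$ equal to its complement gives a smaller model. So $w$ is false in $J$.

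With $w$ false, the only condition on $r$ is that it be the universe or a nonempty set with no greatest element. On an infinite universe, every such set properly contains another one. If $r$ is the universe, take the first, second, third, … successors of the least element. Otherwise, delete one element of $r$. Since $J$ is minimal, it must be finite.

Thus $J$ satisfies $\mathit{Max}$ and $\mathit{Slots}[\psi]$. Let $P=\mathbf p^J$. By Lemma 2(a), the restriction of $J$ to $\sigma$ is in $K^\uparrow$, so some $P'\le P$ gives a member of $K$. This $P'$ satisfies $\exists\mathbf v\,\psi$. Suppose that $P'<P$. Then Lemma 2(b) gives a smaller model of $\mathit{Slots}[\psi]$. Since $w$ is false, the other parts of (3) remain true, which contradicts minimality. Hence $P'=P$. □

### A.4 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** The class $K$ defined by $\exists\mathbf z\,\mathrm{CIRC}[F;\mathbf p;\mathbf z]$ is $\Sigma^1_2$-definable. Among finite interpretations, $K^\uparrow$ is defined by $\exists\mathbf u\mathbf z(\mathbf u\le\mathbf p\wedge F(\mathbf u,\mathbf z))$. So Theorem 1 applies. The case of empty $\mathbf z$ gives $\mathrm{CIRC}[F;\mathbf p]$. □

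**Proof of Corollary 2.** (a) Infinity is expressible by an existential second-order sentence, so the class is $\Sigma^1_2$-definable. It has no finite members, so $K^\uparrow$ is empty.

(b) For $K=\mathrm{SM}[F;\mathbf p]$, the class $K^\uparrow$ is in $\Sigma^p_2$. If NP = coNP, then $\Sigma^p_2$ = NP, and Theorem 1 applies.

For the converse, let $\mathbf p=(p_1,p_2,p_3,w)$. Let $F$ be the conjunction of the universal closures of
$$p_1(x)\vee p_2(x)\vee p_3(x),\quad e(x,y)\wedge p_i(x)\wedge p_i(y)\to w,\quad w\to p_i(x),\quad\neg\neg w$$
for $i=1,2,3$. Over a given graph $e$, the only model makes every member of $\mathbf p$ full. A smaller $\mathbf u$ satisfies $F^*(\mathbf u)$ iff it makes $w$ false and covers the vertices by three independent sets. So the full interpretation is in $K^\uparrow$ iff the graph is not 3-colorable. If $K$ has a reformulation, this coNP-complete problem is in NP. □

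### A.5 Proof of Theorem 2

Call a sentence *order-universal* if it has the form $\forall\mathbf x\,\theta$, where $\theta$ is a propositional combination of atoms and of formulas whose only nonlogical symbol is $<$.

**Lemma 3** *For every first-order sentence $H$ there is an order-universal sentence $H^\forall$, with new predicates $\mathbf u$, that has the following property. On a finite interpretation linearly ordered by $<$, exactly one value of $\mathbf u$ satisfies $H^\forall$ if $H$ is true, and none does if $H$ is false.*

**Proof.** Write $H$ as $Q_1x_1\cdots Q_nx_n\,\theta_n$ with $\theta_n$ quantifier-free. Let $y,z$ be new variables. For $i=n,\dots,1$, let $\theta_{i-1}$ be $u_i(x_1,\dots,x_{i-1},z)$. Let $\circ_i$ be $\wedge$ if $Q_i$ is $\forall$, and $\vee$ otherwise. Consider the formulas

$$\begin{array}{l}
x_i\text{ is least}\to(u_i(x_1,\dots,x_i)\leftrightarrow\theta_i),\\
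x_i\text{ is the successor of }y\to\big(u_i(x_1,\dots,x_i)\leftrightarrow (u_i(x_1,\dots,x_{i-1},y)\circ_i\theta_i)\big).
\end{array}$$

Let $\theta$ be the conjunction of $\theta_0$ with all these formulas. Let $H^\forall$ be the universal closure of "$z$ is greatest $\to\theta$."

The displayed formulas determine $u_n,\dots,u_1$ in turn: $u_i$ evaluates the quantifier $Q_i$ over the elements up to $x_i$. For greatest $z$, therefore, $\theta_{i-1}$ is equivalent to $Q_ix_i\theta_i$, and $\theta_0$ is equivalent to $H$. □

**Part (a).** Replace $\psi$ by $\psi^\forall$, adding its new predicates to $\mathbf v$. Replace $\varphi$ by $\neg((\neg\varphi)^\forall)$, adding its new predicates to $\mathbf t$. On finite ordered interpretations this changes the meaning of neither $\exists\mathbf v\,\psi$ nor $\forall\mathbf t\,\varphi$. The finite case of the proof in A.3 then shows that $\mathit{Ord}\wedge\mathit{Test}[\varphi]\wedge\mathit{Slots}[\psi]$ is a canonical reformulation in the finite.

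The quantifiers that have a minimized predicate in their scope are those of the universal closures, the positive $\forall$'s of $\psi^+$, and the negative $\exists$'s of $\varphi^+$. So the sentence is almost universal.

**Part (b).** Take $\mathit{Ord}\wedge\mathit{Slots}[F^\forall]$, where $\mathbf v$ is the list $\mathbf u$ from Lemma 3. It is canonical and almost universal for the same reasons.

Fix a finite universe and the fixed symbols, including the order. By Lemma 2(a), the values of $\mathbf p$ in the models of this sentence are those that satisfy $F$. By Lemma 2(b), a value that is not minimal for $F$ occurs in no minimal model. If $P$ is minimal for $F$, then any model below a model with $\mathbf p=P$ also has $\mathbf p=P$. By Lemma 2(c), exactly one minimal model has $\mathbf p=P$. □

### A.6 Proof of Theorem 3

Let $\sigma=\{b_1,b_2,p,f\}$, and let $G$ be a canonical reformulation in the finite. In this section "positive" means positive in the sense of Section 2.3, relative to all minimized predicates of $G$. By Proposition 1, we may take $G$ to be a conjunction of sentences $\forall\mathbf x(A\to A')$ with $A,A'$ positive.

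Let $k$ bound both the number of variables in $G$ and the arities of all predicates, and put $L=k+2$. We consider only formulas with at most $k$ variables. An interpretation and a substructure of it *agree* if they satisfy the same such formulas on all tuples from the substructure.

#### Symmetric families

A *family* is a set of pairwise disjoint tuples of the same length, each without repeated entries. Its members are called *units*. A permutation of a family acts on the universe by moving units coordinatewise and fixing all other elements. A family is *symmetric* in $J$ if it has at least $L$ units and all its permutations act as automorphisms of $J$.

**Lemma 4** *Let $Y$ be a family with at least $L$ units in a finite interpretation $J$.*

*(a) If all even permutations of $Y$ act as automorphisms, then $Y$ is symmetric.*

*(b) If $Y$ is symmetric, then deleting some of its units while leaving at least $L$ gives a substructure that agrees with $J$.*

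*(c) If $Y$ is symmetric and finitely many new units are added to it, then $J$ has exactly one extension to the enlarged universe in which the enlarged family is symmetric. This extension agrees with $J$.*

*In (b) and (c), a symmetric family that shares no element with $Y$ remains symmetric.*

**Proof.** (a) The arguments of an atom meet at most $k$ units. Since $|Y|\ge k+2$, every permutation coincides on these units with an even one.

(b) Use induction on formulas; only quantifiers need attention. Let $\mathbf a$ be a tuple of fewer than $k$ retained elements, and let $e$ be a deleted element. Exchanging the unit of $e$ with a retained unit that avoids $\mathbf a$ is an automorphism. It fixes $\mathbf a$ and moves $e$ into the substructure. So every witness or counterexample can be replaced by a retained one.

(c) To evaluate an atom, move its arguments into $J$ by a permutation of the enlarged family, and take the truth value there. Any two tuples obtained in this way differ by a permutation of $Y$, so the value is well defined. This definition makes the enlarged family symmetric, and it is the only one that does. Agreement follows from (b).

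Finally, the permutations of a disjoint family preserve the substructure in (b) and commute with the permutations used in (c). □

#### Standard interpretations

A finite interpretation of $\sigma$ is *standard of type* $i\in\{1,2\}$ if

- its universe $U$ is partitioned into $X,B_1,B_2,R,\{c\}$, where only $R$ may be empty;
- $X,B_1,B_2$ are the extents of $p,b_1,b_2$; and
- the extent of $f$ is $(X\times U\times U)\cup(\{c\}\times g)$ for a bijection $g:X\to B_i$.

Such an interpretation satisfies $F_0$. It has three *basic families*: the pairs $(x,g(x))$, the elements of $B_{3-i}$, and the elements of $R$. All permutations of these families act as automorphisms of it.

**Lemma 5** *Let $I$ be standard of type $i$.*

*(a) If $|B_1|=|B_2|$, then $I$ is a minimal model of $F_0$.*

*(b) If $|B_{3-i}|=|B_i|-1$, then every minimal model of $F_0$ below $I$ is standard of type $3-i$.*

**Proof.** Let $I'\le I$ satisfy $F_0$. Let $X'$ be its extent of $p$, and let $z$ be a witness for (4). Then $|X'|$ is $|B_1|$ or $|B_2|$, and $f(z,\cdot,\cdot)$ is nonempty. If $X'=X$, then $z=c$, the bijection is $g$, and $I'=I$. This proves (a).

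In case (b), $I$ is not minimal. We can remove an element $z$ from $X$ and reduce the full relation $f(z,\cdot,\cdot)$ to a bijection from $X\setminus\{z\}$ onto $B_{3-i}$. So a minimal $I'$ has $X'\neq X$, and its witness $z$ carries a bijection onto $B_{3-i}$. This excludes $z=c$, so $X=X'\cup\{z\}$. By minimality, $f$ contains only this bijection and the tuples required by $X'$. □

#### A sequence of models

Fix $m\ge2$ and put $n=40Lm$. Assume, for a contradiction, that

$$\text{every model of }\mathrm{CIRC}[F_0;p,f]\text{ with at most }8n\text{ elements has multiplicity less than }m!.\tag{5}$$

Refuting (5) proves the theorem with $C=320L$.

We use (5) as follows. Let $M$ be a minimal model of $G$ with at most $8n$ elements, and let a group act by automorphisms of its restriction $M|_\sigma$. Every image of $M$ is a minimal model of $G$ that expands $M|_\sigma$. So the subgroup acting by automorphisms of $M$ has index less than $m!$.

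Suppose in addition that $M|_\sigma$ is standard. Then Lemma 1 partitions each basic family into fewer than $2m$ *classes*. By Lemma 4(a), each class with at least $L$ units is symmetric in $M$.

All universes below are sets of natural numbers. We use $3L$ distinguished elements $x^\nu,y_1^\nu,y_2^\nu$ $(1\le\nu\le L)$, called *anchors*. A model of $G$ is *anchored of type* $i$ if

- its restriction to $\sigma$ is standard of type $i$;
- the pairs $(x^\nu,y_i^\nu)$ belong to $g$ and form a symmetric family in the model; and
- the elements $y_{3-i}^\nu$ belong to $B_{3-i}$ and form a symmetric family in the model.

To begin, take a standard interpretation of type 1 with $|X|=|B_1|=|B_2|=n$ and $R=\emptyset$. By Lemma 5(a), it expands to a minimal model $M_{-1}$ of $G$. Some class of pairs and some class in $B_2$ have at least $n/2m\ge L$ units. Choose the anchors from these two classes, so that $M_{-1}$ is anchored.

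We now construct models of $G$

$$M_{-1}\supseteq J_0\subseteq E_0\ge M_0\supseteq J_1\subseteq E_1\ge M_1\supseteq\cdots,$$

where $\subseteq$ denotes a substructure. Each $M_h$ will be minimal and anchored, with at most $8n$ elements.

*From $M_{h-1}$ to $J_h$.* Partition the basic families of $M_{h-1}$ into fewer than $6m$ classes in all. Keep $c$ and every class with fewer than $L$ units. In each other class, keep the anchor units and, for each coordinate, the $L$ units whose entries in that coordinate are the smallest numbers. Delete all other units.

At most $3L$ units remain in each class, so the resulting substructure $J_h$ has at most $36Lm+1\le n$ elements. It agrees with $M_{h-1}$ by Lemma 4(b), and it is anchored of the same type, say $i$.

*From $J_h$ to $E_h$.* By Lemma 4(c), enlarge the two anchor families until
$$|X|=|B_i|=2n+1,\qquad|B_{3-i}|=2n.$$
The *new* elements are numbers that have never been used before. The result $E_h$ agrees with $J_h$, so it satisfies $G$. It has at most $7n+2\le 8n$ elements. By the uniqueness in Lemma 4(c), applied to the signature $\sigma$, its restriction is standard of type $i$. Let $g$ be its bijection.

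*From $E_h$ to $M_h$.* Take a minimal model $M\le E_h$ of $G$. Its restriction is a minimal model of $F_0$. By Lemma 5(b), it is standard of type $3-i$, with a bijection $g':X'\to B_{3-i}$, where $X'\subseteq X$ and $|X'|=2n$. Let $\Omega$ be the set of $x\in X'$ such that both $x$ and $g'(x)$ are new. Since $J_h$ has at most $n$ elements, $|\Omega|\ge n$.

The group $\mathrm{Sym}(\Omega)$ acts by automorphisms of $M|_\sigma$ in two ways: by permuting the pairs $(x,g'(x))$, and by permuting the elements $g(x)$. The permutations that give automorphisms of $M$ under both actions form a subgroup of index less than $(m!)^2\le(2m)!$. Lemma 1 partitions $\Omega$ into fewer than $4m$ classes, one of which has at least $n/4m\ge L$ elements. Choose $L$ elements $x$ from it. By Lemma 4(a), their pairs $(x,g'(x))$ form a symmetric family in $M$, and so do their images $g(x)$.

The two enlarged families are symmetric in $E_h$. So some automorphism of $E_h$ sends the chosen pairs $(x,g(x))$ to the pairs $(x^\nu,y_i^\nu)$, and the corresponding elements $g'(x)$ to $y_{3-i}^\nu$. Let $M_h$ be the image of $M$ under it. Then $M_h\le E_h$, and $M_h$ is minimal and anchored of type $3-i$.

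This completes the construction. It has three properties.

1. If a positive formula holds of a tuple in $M_h$, then it holds of it in $E_h$. Hence, for a tuple present in both $J_h$ and $J_{h+1}$, its truth in $J_{h+1}$ implies its truth in $J_h$.
2. Let $\mathbf a$ be a tuple of fewer than $k$ elements of $J_{h+1}$, and let $e$ be an element deleted from $M_h$. Then some automorphism of $M_h$ fixes $\mathbf a$ and sends $e$ to an element $e'<e$ of $J_{h+1}$.
3. Let $\mathbf a$ be a tuple of fewer than $k$ elements of $J_h$, and let $e$ be new in $E_h$. Then some automorphism of $E_h$ fixes $\mathbf a$ and sends $e$ to an anchor.

For property 2, the class of the unit of $e$ retains $L$ units with smaller entries in the coordinate of $e$. One of them avoids $\mathbf a$, and we exchange it with the unit of $e$. For property 3, we exchange the unit of $e$ with an anchor unit that avoids $\mathbf a$.

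#### The limit

Let $Z$ be the set of elements that belong to $J_h$ for all large $h$. It contains the anchors, and $|Z|\le n$. Deleted elements never return, so an element of $Z$ is never deleted.

By property 1, if $A$ is positive and $\mathbf a$ is a tuple from $Z$, then the truth value of $A(\mathbf a)$ in $J_h$ is eventually constant. Let $D$ be the interpretation with universe $Z$ that gives each atom its eventual value.

**Lemma 6** *For positive $A$ and $\mathbf a$ from $Z$, we have $D\models A(\mathbf a)$ iff $J_h\models A(\mathbf a)$ for all large $h$.*

**Proof.** We use induction on $A$. Literals, conjunctions and disjunctions are immediate.

*Case $\forall y\,A(\mathbf a,y)$.* If this formula is eventually true, then so is $A(\mathbf a,e)$ for every $e\in Z$, and the induction hypothesis applies.

Suppose that it is eventually false. Let $e$ be the least number such that, for some $h$, the model $J_h$ contains $\mathbf a,e$ and falsifies $A(\mathbf a,e)$. For any such $h$, both $E_h$ and $M_h$ falsify $A(\mathbf a,e)$. If $e$ were deleted from $M_h$, property 2 would give a smaller counterexample in $J_{h+1}$. So $e$ belongs to $J_{h+1}$ and is a counterexample there. By induction on $h$, we have $e\in Z$, and $A(\mathbf a,e)$ is eventually false. Hence it is false in $D$.

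*Case $\exists y\,A(\mathbf a,y)$.* If this formula is true in $D$, then it is eventually true by the induction hypothesis.

Suppose that it is eventually true but false in $D$. Let $W_h$ be the set of its witnesses in $J_h$. Since $Z$ is finite, the induction hypothesis shows that, for all large $h$, the set $W_h$ is nonempty and disjoint from $Z$. For such $h$, let $e\in W_{h+1}$. By property 1, $E_h\models A(\mathbf a,e)$. If $e$ were new in $E_h$, property 3 would put an anchor in $W_h$, which is impossible. So $e\in W_h$.

Thus the sets $W_h$ eventually form a decreasing sequence of nonempty finite sets. They have a common element, and that element belongs to $Z$. This is a contradiction. □

Every $J_h$ satisfies each conjunct $\forall\mathbf x(A\to A')$ of $G$. By Lemma 6, so does $D$. Hence $D\models G$.

For all large $h$, the interpretation $D$ is a substructure of $J_h$, and the types of the $J_h$ alternate. The models of type 2 show that the elements $y_1^\nu$ form a symmetric family in $D$. The models of type 1 show the same for the elements $y_2^\nu$.

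By Lemma 4(c), enlarge these two families until the extents of $b_1$ and $b_2$ are both larger than $Z$. This adds no element to $p$, and it gives a finite model of $G$. Take a minimal model of $G$ below it. Its restriction to $\sigma$ must satisfy $F_0$, so its extent of $p$ is in bijection with that of $b_1$ or $b_2$. But its extent of $p$ has at most $|Z|$ elements. This contradiction refutes (5). □

Corollary 3 follows by taking $m=2$, since CIRC and SM agree on canonical sentences.
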